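# Temporary Vertices in Framework Construction for Affine Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine formation controllers take their gains from a positive semidefinite stress matrix of maximal rank. Li, Chen, Wang, Li and Shen maintain such a matrix by three local operations: vertex addition, edge deletion and vertex deletion. We ask whether these operations generate *every* such matrix on $n$ points in general position in $\mathbb R^d$. We impose no sensing range, allow any follower with $d+1$ neighbors to be deleted, and allow freely placed temporary vertices that are removed before the end. Under these rules the answer is yes exactly when $d\ge2$. Starting from the leaders alone, $O(n^3)$ operations then produce the prescribed matrix exactly, and every intermediate framework is universally rigid and affinely localizable. The worst-case number of temporary vertices that must be present at once is exactly three in the plane and exactly two in every higher dimension. On the line, no number suffices.

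## I. Introduction

Affine formation control steers a team of agents to an affine image of a nominal configuration [2], [3]. The communication graph and the gains are both encoded in a stress matrix, which must be positive semidefinite (PSD) of maximal rank. Li et al. [1] preserve this property under changes of the team by rank-one updates on $d+2$ agents. Their edge deletion is subject to a sign condition. When no available neighbors satisfy it, they bring in *temporary vertices*.

These operations are modeled on Henneberg constructions. The classical Henneberg moves preserve minimal rigidity in the plane, and they also generate all minimally rigid graphs there [4]. For PSD stresses, the known constructions preserve the certificate or produce particular families. They include lateration [5], gluing [6], vertex addition and edge splitting [7], and sparse frameworks on given points [8]. In addition, every generically globally rigid graph has some generic universally rigid realization [9]. None of these results says which frameworks the local operations can reach.

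The closest completeness result is due to de Guzmán and Orden [10], and is used for tensegrity design in [11]. They write any stress in general position as a sum of *atoms* on $d+2$ points, by canceling edges at a vertex until it can be removed. Their atoms have arbitrary signs, so the intermediate stresses need not be PSD. In another direction, every balanced PSD matrix is the response of a spring network with interior nodes [12], [13]. We borrow edge cancellation from the first line of work and rank-by-rank synthesis from the second. The new difficulty is to obey the sign condition at every step while using boundedly many auxiliary vertices at a time.

To our knowledge, the completeness of the operations of [1] has not been studied. In the model of Section II, which has no sensing range, our contributions are as follows.

1. For $d\ge2$, the operations generate every maximal-rank PSD stress in general position. This gives a Henneberg-type characterization of generic universal rigidity.
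2. We determine, in every dimension, the worst-case number of simultaneous temporary vertices needed to obtain a prescribed stress. It is three for $d=2$ and two for $d\ge3$. For $d=1$, some stresses cannot be obtained at all.

Section II states the problem and the main theorem. Section III treats the plane, and Section IV the other dimensions. Section V gives an example, and Section VI concludes.

**Notation:** A vector $\phi$ is identified with the linear form $\sum_i\phi_ix_i$, and a symmetric matrix with its quadratic form. Thus $\phi^2$ stands for $\phi\phi^T$. The all-ones vector is $\mathbf 1$.

## II. Problem Formulation

### A. Affine Frameworks

Each vertex $i$ has a position $p_i\in\mathbb R^d$, and we put $q_i=(p_i,1)$. The vertices present at any one time must be in *general position*: any $d+1$ of the $q_i$ are linearly independent.

A *dependency* is a vector $\phi$ with $\sum_i\phi_iq_i=0$. Any $d+2$ vertices support a nonzero dependency, unique up to scale, and all its $d+2$ coefficients are nonzero. We call it a *circuit*, and its square an *atom*.

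A *stress matrix* $\Omega$ is a symmetric matrix whose rows are dependencies. Its edges are the pairs $ij$, $i\ne j$, with $\Omega_{ij}\ne0$.

**Definition 1.** An *affine framework* on $n$ vertices is a pair $(p,\Omega)$, where $p$ is in general position and $\Omega$ is a PSD stress matrix of rank $n-d-1$.

Fix $d+1$ leaders and call the other vertices followers. For a follower $w$, let $\chi_w$ be the circuit on $w$ and the leaders, with coefficient $1$ at $w$. These circuits form a basis of the dependencies, and every stress matrix satisfies

$$\Omega=\sum_{w,w'}(\Omega_{ff})_{ww'}\,\chi_w\chi_{w'},\tag{1}$$

where $\Omega_{ff}$ is the follower block. So the condition on $\Omega$ in Definition 1 is equivalent to $\Omega_{ff}\succ0$. Every affine framework is universally rigid [14] and affinely localizable [3].

### B. Problem Statement

We consider the following moves.

- **Vertex addition.** Insert a new follower $u$ and add $s\phi^2$, where $s>0$ and $\phi$ is a circuit on $u$ and $d+1$ present vertices.
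- **Edge deletion.** Choose an edge $jk$ and a circuit $\phi$ through $j$ and $k$ for which $s=-\Omega_{jk}/(\phi_j\phi_k)$ is positive. Add $s\phi^2$.
- **Vertex deletion.** Remove a follower $u$ with exactly $d+1$ neighbors, replacing $\Omega$ by the Schur complement of $\Omega_{uu}$.

Each move alters one principal block of order $d+2$, and may create edges inside that block. Each preserves positive semidefiniteness, and they change the rank by $+1$, $0$ and $-1$, respectively. Hence they map affine frameworks to affine frameworks.

**Remark 1.** These are the update formulas of [1], with three differences in their use. We impose no perception radius. We apply the vertex deletion formula to any follower of degree $d+1$, whereas [1] applies it to outer nodes of hierarchical frameworks. Finally, our temporary vertices must eventually leave. The inner-node rule of [1] is omitted, since its output is again obtainable by vertex additions.

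A *construction* is a sequence of moves that starts from the leaders with $\Omega=0$. A vertex is *temporary* if it is deleted at some time. The construction *uses $k$ temporary vertices* if at most $k$ are present simultaneously.

**Problem 1.** Find the least $k=\tau_d$ such that every affine framework in $\mathbb R^d$ has a construction using $k$ temporary vertices.

**Theorem 1.** *We have*

$$\tau_1=\infty,\qquad \tau_2=3,\qquad \tau_d=2\quad(d\ge3).$$

*For $d\ge2$, every affine framework on $n$ vertices has a construction with $O(n^3)$ moves that uses $\tau_d$ temporary vertices. For $d=1$, some affine frameworks have no construction.*

Theorem 1 follows from Theorems 2–6 below. A generic universally rigid framework with $n\ge d+2$ vertices has a PSD stress matrix of rank $n-d-1$ [15]. Together with [14], this gives the following consequence.

**Corollary 1.** *Let $d\ge2$ and $n\ge d+2$. A generic framework $(\mathcal G,p)$ on $n$ vertices is universally rigid if and only if some construction ends at $p$ with all its edges in $\mathcal G$.*

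We use three elementary facts throughout.

**(F1)** Suppose the neighbors of a follower $u$ lie in a set $B$ of size $d+1$. Then row $u$ is a nonzero multiple of the circuit $\phi$ on $B\cup\{u\}$, so $u$ can be deleted. The result is $\Omega|_{\phi=0}$, the form obtained by solving $\phi=0$ for $x_u$ and substituting.

**(F2)** Multiplying $q_i$ and $x_i$ by the same nonzero scalar does not affect the moves. A vertex may therefore be specified by any vector with nonzero last coordinate.

**(F3)** If $\eta$ avoids finitely many hyperplanes, then for any $q$ the vector $q+\varepsilon\eta$ is a legal position for a new vertex for all small $\varepsilon>0$. Every $\eta$ below is chosen in this way.

## III. Construction of Affine Frameworks in 2D

The constructions in this section work for every $d\ge2$. The number of temporary vertices they use is optimal for $d=2$.

### A. Updates on $d+3$ Vertices

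We first show that one extra vertex overcomes the sign condition.

**Lemma 1.** *Let $d\ge2$, and let $Z$ be a PSD stress matrix of rank two supported on a set $S$ of $d+3$ present vertices. Then $Z$ can be added to the current stress in at most $12$ moves, with one extra vertex at a time.*

*Proof.* Let $\psi$ be a dependency with support exactly $S$. Write $S=H\cup\{c_1,c_2,c_3\}$ with $|H|=d$, and choose distinct $a,b\in H$. Let $y$ be a nonzero linear functional vanishing on $q_h$ for all $h\in H$.

Two of the three nonzero numbers $\psi_{c_k}y(q_{c_k})$ have the same sign. After relabeling and possibly negating $y$, they are positive for $k=1,2$. Choose $\eta$ with $y(\eta)>0$ and put

$$q_u=\psi_aq_a+\psi_bq_b+\varepsilon\eta .$$

Let $\beta$ be the circuit on $\{u\}\cup(S\setminus\{a,b\})$, and $\alpha_k$ the circuit on $\{u,c_k\}\cup H$, all with coefficient $1$ at $u$. Then

$$\beta=x_u+\sum_{w\in S\setminus\{a,b\}}\psi_wx_w+O(\varepsilon),\qquad \alpha_k=x_u-\psi_ax_a-\psi_bx_b+O(\varepsilon).$$

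Applying $y$ shows that the coefficient of $\alpha_k$ at $c_k$ is $-\varepsilon y(\eta)/y(q_{c_k})$. For $k=1,2$, its sign is opposite to that of $\psi_{c_k}$.

Add $u$ with the atom $\beta^2$. For small $\varepsilon$, the edges $uc_1$ and $uc_2$ can be deleted using $\alpha_1$ and $\alpha_2$, with positive weights $s_1,s_2=O(1/\varepsilon)$. The neighbors of $u$ then lie in $H\cup\{c_3\}$, and we delete $u$. By (F1), the net increment of these four moves is

$$(\beta-\alpha_3)^2+s_1(\alpha_1-\alpha_3)^2+s_2(\alpha_2-\alpha_3)^2=\psi^2+O(\varepsilon).$$

Such increments do not depend on the current stress, and can be scaled by any positive factor. They generate a convex cone in the three-dimensional space of stress matrices on $S$. Fully supported dependencies are dense among the dependencies on $S$, so the closure of this cone contains all PSD stress matrices on $S$. A convex set has the same interior as its closure, so the cone contains $Z$. By Carathéodory's theorem, three increments suffice. ∎

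### B. Deletion and Replacement of a Vertex

**Lemma 2.** *Let $d\ge2$, and let $u$ be a follower of an affine framework on $n$ vertices. Let $\phi$ be the circuit on $u$ and any set $B$ of $d+1$ other vertices. Then $u$ can be removed in $O(n)$ moves, with one extra vertex at a time, leaving a stress arbitrarily close to $\Omega|_{\phi=0}$.*

*Proof.* Normalize $\phi_u=1$. For $w\notin B\cup\{u\}$, let $\gamma_w$ be the circuit on $B\cup\{w\}$ with coefficient $1$ at $w$. If $M\varepsilon>\Omega_{uw}^2$ with $\varepsilon>0$, then

$$Z_w=M\phi^2-2\Omega_{uw}\,\phi\gamma_w+\varepsilon\gamma_w^2$$

is a PSD stress of rank two on $B\cup\{u,w\}$. Its $(u,w)$ entry is $-\Omega_{uw}$. Add every $Z_w$ by Lemma 1. The neighbors of $u$ now lie in $B$, and deleting $u$ leaves $\Omega|_{\phi=0}+\varepsilon\sum_w\gamma_w^2$. ∎

**Lemma 3.** *Let $d\ge2$, and let the present vertices be a set $V$ of size $n$ and one further follower $u$. Let $j\in V$ and $\kappa\in\mathbb R$. In $O(n)$ moves, $u$ can be replaced by a vertex $v$ so that $q_v$ and the new stress are arbitrarily close to*

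$$q_u+\kappa q_j\qquad\text{and}\qquad\Omega|_{x_u=x_v-\kappa x_j}.$$

*Besides $u$ and $v$, one extra vertex at a time is used.*

*Proof.* Choose $T\subset V\setminus\{j\}$ with $|T|=d-1$, and put $q_v=q_u+\kappa q_j+\varepsilon\eta$. The circuit on $\{v,u,j\}\cup T$ is $\phi=x_v-x_u-\kappa x_j+O(\varepsilon)$. Add $v$ with the atom $\phi^2$, and remove $u$ by Lemma 2 with $B=\{v,j\}\cup T$. ∎

### C. Construction of a Prescribed Stress

By repeating Lemma 3, a temporary vertex can accumulate a dependency one coefficient at a time.

**Theorem 2.** *For $d\ge2$, every affine framework on $n$ vertices has a construction with $O(n^3)$ moves that uses three temporary vertices.*

*Proof.* If $n\le d+2$, at most one vertex addition is needed. Otherwise, let $V$ be the vertex set and choose $\delta>0$ with $\Omega_{ff}\succ2\delta I$. By (1), there are dependencies $\psi^{(i)}$ such that

$$\Omega=2\delta\sum_w\chi_w^2+\sum_{i=1}^{n-d-1}(\psi^{(i)})^2 .$$

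**S1.** Add each follower $w$ with the atom $\delta\chi_w^2$.

**S2.** For each $\psi=\psi^{(i)}$, add a temporary vertex $u$ with an atom $(x_u-m)^2$, where $m$ is supported on the leaders. Apply Lemma 3 with $\kappa=\psi_j$ for each $j\in V$ in turn, always calling the current temporary vertex $u$. The added term becomes arbitrarily close to $(x_u-m-\psi)^2$.

Since $\sum_j\psi_jq_j=0$, the final vector $q_u$ is arbitrarily close to the initial one. Its circuit with the leaders is therefore arbitrarily close to $x_u-m$. Remove $u$ by Lemma 2, taking $B$ to be the leaders. The substitutions leave all earlier terms unchanged, so the net increment is arbitrarily close to $\psi^2$.

**S3.** Let $R$ be the target stress minus the current stress. If the errors in S2 are small enough, $R_{ff}$ is close to $\delta I$, hence strictly diagonally dominant with positive diagonal. It is then a sum of positive definite $2\times2$ principal blocks, one for each pair of followers. Indeed, give the block of $\{w,w'\}$ the off-diagonal entry $R_{ww'}$ and diagonal entries $|R_{ww'}|$, and share each row's diagonal surplus equally among its blocks.

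By (1), each block corresponds to a PSD stress of rank two on the leaders and two followers. Add these exactly by Lemma 1.

Step S2 takes $O(n^3)$ moves, and S1 and S3 take $O(n^2)$. ∎

### D. Necessity of Three Temporary Vertices

**Theorem 3.** *Let $n\ge54$ and $p_w=(w,w^2)$ for $w=1,\dots,n$. Some affine framework on these points has no construction using two temporary vertices.*

In the plane, a circuit through two temporary vertices contains only two other vertices. This fixes the relative sign of their coefficients, and makes the error in Lemma 3 unavoidable without a third temporary vertex. Appendix A turns this observation into an inequality that holds for constructions of any length.

## IV. Extension to Other Dimensions

**(1) Two temporary vertices for $d\ge3$.** In higher dimensions there are enough circuits to meet the sign condition directly.

**Theorem 4.** *For $d\ge3$, Lemma 3 holds without the extra vertex. Consequently, Theorem 2 holds with two temporary vertices.*

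*Proof.* Let bars denote images in $\mathbb R^{d+1}/\operatorname{span}(q_u,q_j)$. Any $d-1$ of the vectors $\bar q_w$, $w\in V\setminus\{j\}$, form a basis of this quotient. For a basis indexed by $T$, let $\lambda_k$, $k\in T$, be the coordinate functionals. We claim that $T$ and $\eta$ can be chosen so that, for every $w\in V\setminus(T\cup\{j\})$,

$$\text{the ratios }\ \lambda_k(\bar\eta)/\lambda_k(\bar q_w),\quad k\in T,\quad\text{take both signs.}\tag{2}$$

This property is unaffected by rescaling the $\bar q_w$. So we may assume that they lie in an affine hyperplane missing the origin, which has dimension $d-2\ge1$. Choose $T$ spanning a simplex of least volume, and $\bar\eta$ in the open cone over this simplex. The barycentric coordinates of any other $\bar q_w$ are nonzero and sum to one. They are not all positive, by minimality. This proves (2).

Add $v$ with the circuit $\phi$ as in Lemma 3. Let $\alpha_{w,k}$ be the circuit on $\{v,u,j,w\}\cup(T\setminus\{k\})$ with coefficient $1$ at $v$. Then $\alpha_{w,k}=\phi+O(\varepsilon)$, and its coefficient at $w$ is $-\varepsilon\lambda_k(\bar\eta)/\lambda_k(\bar q_w)$.

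By (2), each edge $uw$ with $w\notin\{v,j\}\cup T$ can be deleted using a suitable $\alpha_{w,k}$, with weight $O(1/\varepsilon)$. This does not affect the other pairs $uw$ of that kind. Now delete $u$ by (F1). On $\phi=0$, each of these atoms contributes $O(1/\varepsilon)\cdot O(\varepsilon^2)=O(\varepsilon)$, which proves the first assertion.

The remaining steps in the proof of Theorem 2 use at most two temporary vertices. ∎

**(2) One temporary vertex.** In all lower bounds, forms are extended by zero to permanent vertices that have not yet been added. The next argument bounds the factor width [16] of the stress.

**Theorem 5.** *On any $n\ge2d+3$ points in general position, some affine framework has no construction using one temporary vertex.*

*Proof.* In such a construction, the atoms containing a temporary vertex $u$ have the form $s_a(x_u-\ell_a)^2$, where each $\ell_a$ involves $d+1$ permanent vertices. Deleting $u$ replaces their sum by

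$$\frac{\sum_{a<b}s_as_b(\ell_a-\ell_b)^2}{\sum_as_a}.$$

So the final stress is a sum of squares of forms with at most $k=2d+2$ nonzero coefficients. By the Cauchy–Schwarz inequality, every such sum satisfies

$$\mathbf 1^T\Omega\mathbf 1\le k\operatorname{tr}\Omega.\tag{3}$$

Choose a dependency $\psi$ with full support, and rescale by (F2) so that $\psi=\mathbf 1$. Since $n>k$, the stress $\psi^2+\varepsilon\sum_w\chi_w^2$ violates (3) for small $\varepsilon>0$. ∎

**(3) The line.** Here the moves can certify only consequences of the triangle inequality.

**Theorem 6.** *Some affine framework on the points $0,1,2,3\in\mathbb R$ has no construction.*

*Proof.* For a pseudometric $D$ on the vertices, put

$$L_D(\Omega)=-\sum_{i<j}\Omega_{ij}\,|p_i-p_j|\,D(i,j).$$

We show by induction that $L_D(\Omega)\ge0$ for every constructed $\Omega$ and every $D$.

For an atom on $p_a<p_b<p_c$, the value of $L_D$ is a positive multiple of $D(a,b)+D(b,c)-D(a,c)$. This handles vertex addition and edge deletion.

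Deleting $u$ subtracts the atom on $u$ and its two neighbors. Given $D$ on the remaining vertices, extend it by identifying $u$ with a neighbor that is next to $u$ in the order of these three points. The subtracted atom then has value zero, so the inequality is inherited.

Now take $\psi=(1,-3,3,-1)$. Let $D(0,2)=D(1,3)=2$, and let the other four distances be $1$. Then $L_D(\psi^2)=-6$. Hence $\psi^2+\varepsilon\sum_w\chi_w^2$ cannot be constructed for small $\varepsilon>0$. ∎

The obstructions for one temporary vertex and for the line persist when only the graph and the positions are prescribed. The proof is in Appendix B.

**Proposition 1.** *For each $d\ge2$ there is an affine framework, with graph $\mathcal G$ and configuration $p$, such that no construction using one temporary vertex ends at $p$ with all its edges in $\mathcal G$. For $d=1$ there is one for which no construction does so.*

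## V. Example

We illustrate Lemma 1. Place $a,b$ at $(-1,0),(1,0)$, and vertices $1,2,3$ at $(-2,1),(2,1),(0,-2)$. For $0<\varepsilon<1$, put $\lambda=(2-\varepsilon)/6$. Add $u$ at $(0,-\varepsilon)$ with the square of

$$x_u-\lambda(x_1+x_2)-(1-2\lambda)x_3 .$$

Delete the edge $u1$ using the circuit

$$x_u+\varepsilon x_1-\tfrac{1+3\varepsilon}{2}x_a-\tfrac{1-\varepsilon}{2}x_b$$

with weight $\lambda/\varepsilon$. Delete $u2$ symmetrically, and then delete $u$. The net increment is

$$\frac{\lambda^2}{4}\psi^2+\frac{\lambda\varepsilon}{16}\Big[(4x_1+2x_3-7x_a+x_b)^2+(4x_2+2x_3+x_a-7x_b)^2\Big],$$

where $\psi=2(x_1+x_2+x_3)-3(x_a+x_b)$.

After rescaling $\psi$ to $\mathbf 1$, this increment violates (3) with $k=4$ for small $\varepsilon$. So it is not a sum of atoms on the five permanent vertices, although four moves produce it.

## VI. Conclusion

Without a sensing constraint, three local operations generate all affine frameworks in dimension at least two. Three simultaneous temporary vertices suffice in the plane and two in higher dimensions, and both numbers are optimal for prescribed stresses.

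Our constructions are planned centrally, and they use large weights and nearly degenerate positions. We do not know what can be constructed under bounds on these quantities or under a finite perception radius. We also leave open whether the third vertex is needed in the plane when the weights are not prescribed.

## Appendix A. The Proof of Theorem 3

Let $V=\{1,\dots,n\}$. Following Gale's alternating construction [17], rescale to

$$q_w=(-1)^w\binom{n-1}{w-1}(w,w^2,1),$$

so that $\mathbf 1$ is a dependency. A nonzero polynomial of degree at most two has zeros in at most two of the intervals $[2i-1,2i]$. Hence, for every nonzero linear functional $y$,

$$\text{the numbers }y_w=y(q_w)\text{ take each strict sign at least }25\text{ times.}\tag{4}$$

We show that every stress constructed using two temporary vertices satisfies

$$\frac{\mathbf 1^T\Omega\mathbf 1}{n^2}\le1284\Big(\operatorname{tr}\Omega-\frac{\mathbf 1^T\Omega\mathbf 1}{n}\Big).\tag{5}$$

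At $\mathbf 1\mathbf 1^T$ the two sides equal $1$ and $0$. So (5) fails for $\mathbf 1\mathbf 1^T+\varepsilon\sum_w\chi_w^2$ with small $\varepsilon>0$, which proves the theorem.

**Reduction to elementary steps.** When exactly one temporary vertex $u$ is present, complete the square to write

$$\Omega=Q+(a_0x_u-m)^2,$$

where $a_0\neq0$, $m\in\mathbb R^V$, and $Q$ is a form on $V$. When none is present, put $Q=\Omega$, $a_0=0$ and $m=0$. The evolution of $\Omega$ can be regrouped into steps of three types.

- **Type I.** Add $(a_1x_u-t_1)^2$, where $t_1\in\mathbb R^V$ has at most six nonzero entries and $a_1$ may be zero.
- **Type II.** Add $N\ge1$ atoms $(a_ix_u+b_ix_v-t_i)^2$, each containing $u$ and a new temporary vertex $v$. Then delete $u$.
- **Type III.** Delete $u$, which leaves $Q$ unchanged and sets $m=0$.

To see this, consider a period during which $u$ and a younger temporary vertex $v$ coexist.

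If the period ends with the deletion of $v$, the identity in the proof of Theorem 5 turns it into steps of type I.

If it ends with the deletion of $u$, first process the atoms not containing $v$, as steps of type I. Next process the atoms containing both vertices, together with the deletion. This is a step of type II, or of type III if there are no such atoms. The remaining atoms do not contain $u$, so they commute with its deletion and can follow as steps of type I.

Consider a step of type I or II, and put $t_0=m$. We define $\bar t\in\mathbb R^V$ and a unit vector $c=(c_0,\dots,c_N)$ with $c_0\ge0$.

For type I, let $N=1$ and $\bar t=0$. Take $c$ parallel to $(a_0,a_1)$, or $c=(1,0)$ if that vector is zero.

For type II, rescale $u$ so that $a_0=1$, and put $b_0=0$. Take $c\in\operatorname{span}(a,b)$ orthogonal to $a$, and let

$$\bar t=\sum_{i\ge0}a_it_i\Big/\sum_{i\ge0}a_i^2 .$$

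This is proportional to the $V$-part of row $u$ at deletion, so it has at most three nonzero entries.

In both cases, define $m'=\sum_ic_it_i$, and define $r_i$ by

$$t_i-a_i\bar t=c_im'+r_i\qquad(0\le i\le N).\tag{6}$$

Then $\sum_ic_ir_i=0$. Decompose the column of the $N+1$ linear forms orthogonally: along $c$, also along $a$ in type II, and in the complement. This shows that the step replaces $m$ by $m'$ and adds $\sum_ir_i^2$ to $Q$. For $i\ge1$, the left side of (6) has at most six nonzero entries.

Write $r_i=\rho_i\mathbf 1+e_i$ with $e_i\perp\mathbf 1$, and put

$$\delta=\Big(\sum_{i\ge0}\|e_i\|^2\Big)^{1/2},\qquad\theta=\sqrt{1-c_0^2},\qquad z=m-\bar t=c_0m'+r_0 .$$

For $f\in\mathbb R^V$, let $f_{(k)}$ be its $k$th smallest entry, and define

$$I_k(f)=[f_{(k)},f_{(n+1-k)}],\qquad F(f)=\operatorname{dist}(0,I_{10}(f))^2 .$$

The function $F$ is even, so the sign ambiguity in $m$ is harmless. We will prove

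$$\sum_{i\ge0}\rho_i^2\le4\big(F(m)-F(m')\big)+1284\,\delta^2.\tag{7}$$

For type III this is trivial, since there are no $r_i$ and $m'=0$. As $m=0$ at the start and at the end, summing (7) over all steps gives (5).

**Step 1: consequences of sparsity.** Let $\xi\in I_7(m')$ and $i\ge1$. At least seven entries of $m'$ are at most $\xi$, and at least seven are at least $\xi$. Each group contains an index $w$ at which (6) vanishes, and there $|\rho_i+c_im'_w|\le\|e_i\|$. By convexity,

$$|\rho_i+c_i\xi|\le\|e_i\|.\tag{8}$$

Together with $c_0r_0=-\sum_{i\ge1}c_ir_i$, this yields

$$\theta\,|I_7(m')|\le2\delta,\qquad|c_0\rho_0-\theta^2\xi|\le\theta\delta,\qquad c_0\|e_0\|\le\theta\delta,\tag{9}$$

where $|I_7(m')|$ is the length of the interval. For each $w\in V$, (6) and (8) also give

$$\Big(\sum_{i\ge1}(t_{i,w}-a_i\bar t_w)^2\Big)^{1/2}\le\theta|m'_w-\xi|+2\delta.\tag{10}$$

**Step 2: comparison of $m'$ with $z$.** Since $c_0\ge0$, for every $k$ we have

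$$|z_{(k)}-c_0m'_{(k)}-\rho_0|\le\|e_0\|.\tag{11}$$

Let $\zeta$ be the point of $I_{10}(z)$ nearest to zero, and put $\sigma=|\zeta|$. By (11), some $\xi\in I_{10}(m')$ satisfies $|\zeta-c_0\xi-\rho_0|\le\|e_0\|$. Multiplying by $c_0$ and using (9) gives $|c_0\zeta-\xi|\le2\theta\delta$.

It follows that $|\rho_0|\le\theta\sigma+3\delta$. By (8), the same bound holds for $(\sum_{i\ge1}\rho_i^2)^{1/2}$. Since $F(m')\le\xi^2$, we obtain

$$\sum_{i\ge0}\rho_i^2\le2(\theta\sigma+3\delta)^2,\qquad F(m')\le\sigma^2-\theta^2\sigma^2+4\theta\sigma\delta+4\delta^2.\tag{12}$$

**Step 3: comparison of $z$ with $m$.** We claim that

$$\sigma^2-F(m)\le16\theta\sigma\delta+48\delta^2.\tag{13}$$

We may assume $\sigma^2>F(m)$. Then $z\ne m$, so the step has type II. Negating all the vectors in $\mathbb R^V$ if necessary, assume $z_{(10)}=\sigma>0$. Then $g=\sigma-m_{(10)}$ is positive, and $\sigma^2-F(m)\le2\sigma\min(g,\sigma)$. It suffices to show that

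$$\min(g,\sigma)\le8\theta\delta\qquad\text{or}\qquad\sigma g\le24\delta^2.$$

*Case (1): $c_0<1/2$.* Here $\theta>1/2$. The vectors $m$ and $z$ differ in at most three entries, so $m_{(10)}\ge z_{(7)}$. By (11) and (9),

$$g\le z_{(10)}-z_{(7)}\le c_0|I_7(m')|+2\delta\le4\delta\le8\theta\delta.$$

*Case (2): $c_0\ge1/2$.* At least ten entries of $m$ are at most $\sigma-g$, and at most nine entries of $z$ are below $\sigma$. So some $j$ has $m_j\le\sigma-g$ and $z_j\ge\sigma$. Put $h=z_j-m_j=-\bar t_j$. Then $h\ge g$ and $0\le z_j-\sigma\le h$.

By (11) and the definition of $z$, we have $|m'_j-m'_{(10)}|\le2h+4\delta$. Hence (10) gives

$$\Big(\sum_{i\ge1}(t_{i,j}+a_ih)^2\Big)^{1/2}\le2\theta h+6\delta.\tag{14}$$

Let $y$ be a nonzero functional vanishing on $q_u$ and $q_v$. The vertex $j$ is a neighbor of $u$ at deletion, so $y_j\ne0$ by general position. Choose $w$ with

$$y_wy_j>0,\qquad\bar t_w=0,\qquad z_w\ge\sigma,\qquad m'_w\in I_7(m').$$

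This is possible by (4), because the last three conditions exclude at most $3+9+12=24$ indices. Taking $\xi=m'_w$ in (10) gives

$$\Big(\sum_{i\ge1}t_{i,w}^2\Big)^{1/2}\le2\delta.\tag{15}$$

Since $\bar t_w=0$, we have $\sum_{i\ge1}a_it_{i,w}=-m_w=-z_w\le-\sigma$. Let $J=\{i\ge1:a_it_{i,w}<0\}$.

For $i\in J$, the vector $t_i$ has exactly two nonzero entries, because $d=2$. It is also orthogonal to $(y_k)_{k\in V}$. So either $t_{i,j}=0$, or $t_{i,j}$ and $t_{i,w}$ have opposite signs. In both cases $a_it_{i,j}\ge0$, and therefore $|t_{i,j}+a_ih|\ge|a_i|h$. By (14), (15) and the Cauchy–Schwarz inequality,

$$\sigma h\le\sum_{i\in J}|t_{i,w}|\,|a_i|h\le2\delta(2\theta h+6\delta).$$

Thus either $\sigma\le8\theta\delta$, or $\sigma g\le\sigma h\le24\delta^2$. This proves (13).

**Step 4: conclusion.** With $X=\theta\sigma$, (12) and (13) give

$$\sum_{i\ge0}\rho_i^2+4\big(F(m')-F(m)\big)\le-2X^2+92X\delta+226\delta^2\le1284\,\delta^2.$$

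This is (7). ∎

## Appendix B. The Proof of Proposition 1

**Case $d\ge2$.** We choose the stress first and recover the configuration from its kernel, as in [9].

Put $N=4d+4$. Let $H$ be obtained from $K_N$ by subdividing each edge $ij$, $i<j$, with a vertex whose variable is $x_{ij}$. The form

$$A_0=2\sum_ix_i^2+2\sum_{i<j}x_{ij}x_j+M\sum_{i<j}(x_{ij}-x_i)^2$$

is supported on $H$. On the subspace $x_{ij}=x_i$ it equals $(\sum_ix_i)^2+\sum_ix_i^2$, so $A_0\succ0$ for large $M$.

This restriction violates (3) with $k=2d+2$. Identifying variables, or setting them to zero, does not enlarge the support of a linear form. Hence no matrix with a principal block close enough to $A_0$ is a sum of squares of forms with at most $2d+2$ nonzero coefficients.

An *edge split* removes an edge and joins a new vertex to its two ends and to $d-1$ other vertices. Starting from $K_{d+2}$, edge splits produce a graph $\mathcal G$ that keeps the leader clique and contains $H$ among the followers. Indeed, to create a vertex adjacent to prescribed $a$ and $b$, first split an expendable edge by a vertex $h$ adjacent to $a$. Then split $ha$ by a vertex also adjacent to $b$. Its edge to $h$ is again expendable.

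Graphs obtained in this way are generically globally rigid [18]. Their generic frameworks are therefore infinitesimally rigid and have a stress of rank $n-d-1$ [19]. Since $\mathcal G$ has $dn-\binom{d+1}2+1$ edges, this stress is unique up to scale.

Regard the entries of $A=\Omega_{ff}$ and $W=\Omega_{fl}$ permitted by $\mathcal G$ as free parameters, and put $\Omega_{ll}=W^TA^{-1}W$. Assign the standard basis vectors to the leaders and the rows of $-A^{-1}W$ to the followers. Consider the following conditions:

- $A$ is invertible;
- the assigned vectors are in general position and have nonzero coordinate sums;
- their space of stress matrices on $\mathcal G$ is one-dimensional.

These conditions define a Zariski open set of parameters. It is nonempty, by the generic framework written in barycentric coordinates. So it contains a point with $A\succ0$ arbitrarily close to $A_0\oplus I$.

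Rescaling the vectors to have coordinate sum one gives an affine framework. Its stress is unique up to scale on $\mathcal G$. By the proof of Theorem 5, that stress cannot be constructed using one temporary vertex.

**Case $d=1$.** We use a product with an expander, as in [20]. Let $C$ be the adjacency matrix of the Hoffman–Singleton graph, which is connected, triangle-free and $7$-regular, with least eigenvalue $-3$. Place the vertex $(a,i)$ at $a\in\{0,1,2\}$, and put

$$\Omega=\Phi\Big(I+\tfrac17(\mathbf 1\mathbf 1^T-I_3)\otimes C\Big)\Phi,\qquad\Phi=\operatorname{diag}(1,-2,1)\otimes I.$$

The middle factor has eigenvalues $1+2\lambda/7$ and $1-\lambda/7$, where $\lambda$ runs over the spectrum of $C$. So $\Omega$ is PSD, and its kernel consists of the affine functions of position.

Its graph $\mathcal G$ is connected and has no edge of length zero. Hence the rigidity matrix has constant rank nearby, and the stress can be continued under small perturbations of the positions. Perturb to distinct positions to obtain an affine framework.

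Every edge has length close to $1$ or $2$, and $\mathcal G$ is triangle-free. So each edge is strictly shorter than any other path between its ends. Every small change of the edge lengths therefore extends to a shortest-path metric $D$.

Let $\Omega'$ be a constructed stress with edges in $\mathcal G$. The proof of Theorem 6 gives $L_D(\Omega')\ge0$ for all these $D$. Equality holds at the actual edge lengths, where the value is $p^T\Omega'p=0$. A linear function with a local minimum is zero, so $\Omega'=0$. This is impossible for an affine framework on $150$ vertices. ∎

## References

[1] H. Li, H. Chen, X. Wang, Z. Li, and L. Shen, "Distributed framework construction for affine formation control," arXiv:2501.01817.

[2] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Autom. Control*, vol. 61, 2016.

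[3] S. Zhao, "Affine formation maneuver control of multiagent systems," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] A. Nixon and E. Ross, "One brick at a time: a survey of inductive constructions in rigidity theory," arXiv:1203.6623.

[5] A. Y. Alfakih, N. Taheri, and Y. Ye, "On stress matrices of $(d+1)$-lateration frameworks in general position," *Math. Program.*, vol. 137, 2013.

[6] R. Connelly, "Combining globally rigid frameworks," arXiv:1101.2274.

[7] Q. Yang, M. Cao, and B. D. O. Anderson, "Growing super stable tensegrity frameworks," *IEEE Trans. Cybern.*, vol. 49, 2019.

[8] S. D. Kelly and A. Micheletti, "A class of minimal generically universally rigid frameworks," arXiv:1412.3436.

[9] R. Connelly, S. J. Gortler, and L. Theran, "Generically globally rigid graphs have generic universally rigid frameworks," arXiv:1604.07475.

[10] M. de Guzmán and D. Orden, "From graphs to tensegrity structures: geometric and symbolic approaches," arXiv:math/0404334.

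[11] O. Aloui, D. Orden, and L. Rhode-Barbarigos, "Generation of planar tensegrity structures through cellular multiplication," arXiv:1807.06279.

[12] M. Camar-Eddine and P. Seppecher, "Determination of the closure of the set of elasticity functionals," *Arch. Ration. Mech. Anal.*, vol. 170, 2003.

[13] F. Guevara Vasquez, G. W. Milton, and D. Onofrei, "Complete characterization and synthesis of the response function of elastodynamic networks," arXiv:0911.1501.

[14] A. Y. Alfakih and Y. Ye, "On affine motions and bar frameworks in general position," arXiv:1009.3318.

[15] S. J. Gortler and D. P. Thurston, "Characterizing the universal rigidity of generic frameworks," *Discrete Comput. Geom.*, vol. 51, 2014.

[16] E. G. Boman, D. Chen, O. Parekh, and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra Appl.*, vol. 405, 2005.

[17] D. Gale, "Neighboring vertices on a convex polyhedron," in *Linear Inequalities and Related Systems*, Princeton Univ. Press, 1956.

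[18] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[19] S. J. Gortler, A. D. Healy, and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, 2010.

[20] I. Pak and D. Vilenchik, "Constructing uniquely realizable graphs," *Discrete Comput. Geom.*, vol. 50, 2013.
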